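\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{{\mathbb R}}
\newcommand\Om{\Omega}
\newcommand\Th{{\mathscr T_h}}
\newcommand\ThH{{\mathscr T_H}}
\newcommand\Fh{{\Gamma_h}}
\newcommand\cK{{\mathcal K}}
\newcommand\Ah{\mathcal A_h}
\newcommand\Phyb{P_{\mathrm{hyb}}}
\newcommand\oa{\overline a}
\newcommand\ua{\underline a}
\newcommand\jump[1]{[\![#1]\!]}
\newcommand\aver[1]{\langle #1\rangle}
\newcommand\dg[1]{|\!|\!|#1|\!|\!|}
\newcommand\en[1]{\|#1\|_{\mathcal A}}
\newcommand\ee{\mathrm e}
\newcommand\ii{\mathrm i}
\newcommand\dd{\,\mathrm d}

\begin{document}

\title{A short proof of the spectral bound for the hybrid Schwarz preconditioner
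of the $hp$-discontinuous Galerkin method on quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-level nonoverlapping hybrid Schwarz preconditioner for the
symmetric interior penalty discretization of a Dirichlet problem with variable
diffusion. Dolej\v{s}\'{\i} and Hammerbauer bounded the condition number by a
multiple of $(H/h)(p^2/q)$ times the global contrast of the diffusion. Here $h$
and $H$ are the sizes of nested, shape-regular, quasi-uniform fine and coarse
meshes, $p\ge q\ge1$ are the uniform polynomial degrees on them, the coarse
elements are uniformly star-shaped, and the penalty is large enough for
coercivity. We give a short, self-contained proof of this theorem. A discrete
function is extended by zero and smoothed on the whole space, and its coarse
approximation consists of Taylor polynomials of the low-frequency part. The
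proof needs no lifting operator, no regularity theory on domains, no Sobolev
extension theorem and no trace inequality for broken spaces. It also removes two
hypotheses of the original theorem, namely the convexity of the domain and a
covering condition on the coarse mesh.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Discontinuous Galerkin (DG) methods \cite{DF} combine naturally with
nonoverlapping domain decomposition \cite{TW}, because the discrete space is the
direct sum of its restrictions to the subdomains. However, cutting a function
along the interfaces creates jumps, and these are heavily penalized. The analysis
of a two-level Schwarz method must therefore show that the traces on the
interfaces become small once a suitable coarse function is subtracted.

Bounds of order $H/h$ for such methods go back to Feng and Karakashian
\cite{FK}, see also \cite{AA}. Antonietti and Houston \cite{AH} obtained the order
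$p^2H/h$. Antonietti, Houston and Smears \cite{AHS}, using ideas from
\cite{Smears}, improved it to $p^2H/(qh)$. Polytopic meshes are treated in
\cite{AHPS}, where the domain may be nonconvex provided that the coarse elements
are convex. Dolej\v{s}\'{\i} and Hammerbauer \cite[Theorem~4.8]{DH} proved the
corresponding bound for the {\it hybrid} preconditioner of Mandel \cite{Mandel},
with linear dependence on the contrast of the diffusion.

The difficult part of these results is the factor $1/q$, for which \cite{DH}
relies on \cite{AHS}. In \cite{AHS,AHPS}, the jumps of a discrete function are
lifted to a discrete gradient, and a Poisson problem yields a conforming
approximation. Its error is bounded by duality, using $H^2$-regularity on a
convex domain and $hp$-approximation on the fine mesh. One then applies
$hp$-approximation on the coarse mesh, and passes to the interfaces by a trace
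inequality for broken spaces \cite{Smears}. Finally, one estimates the coupling
terms between subdomains and the energy of the coarse component.

In this paper, we prove the theorem of \cite{DH} from the beginning. As in the
analysis there, the meshes are quasi-uniform, the degrees are uniform, the coarse
elements are star-shaped, and the Dirichlet condition is imposed on the whole
boundary. We keep the idea of \cite{Smears,AHS} to pass through a conforming
function, but we construct this function on $\R^d$. The argument then simplifies
in three ways.
\begin{itemize}
\item The conforming approximation of $v$ is $z=(I-\eta^2\Delta)^{-1}v$, where
  $\eta=h/p^2$ and $v$ is extended by zero. One integration by parts gives both
  its stability and its error bound.
\item The coarse approximation $v_0$ is, on each coarse element, a Taylor
  polynomial of the low-frequency part of $z$. The factor $1/q$ comes from
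  $q!\ge(q/\ee)^q$.
\item The function $v-z$ is in $H^1$ on each fine element, and $z-v_0$ is in
  $H^1$ on each coarse element. Hence the ordinary trace inequality suffices.
  Neither the coupling terms nor the energy of $v_0$ enter the lower spectral
  bound.
\end{itemize}
Besides Green's formula, Taylor's formula and Plancherel's identity, we use only
one result without proof. It is the inverse trace inequality on a simplex, and it
serves only to show that the DG form is bounded and coercive.

Section~\ref{sec:DGM} describes the discretization and Section~\ref{sec:DDM} the
preconditioner. The proof occupies Section~\ref{sec:anal}, and
Section~\ref{sec:concl} comments on its scope.

\section{Problem definition}
\label{sec:DGM}

We write $(\cdot,\cdot)_G$ and $\|\cdot\|_G$ for the scalar product and the norm
of $L^2(G)$, where $G$ is a $d$-dimensional set or a union of faces. The measure
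of $G$ is $|G|$, and $P^p(G)$ denotes the polynomials of total degree at most $p$.

Let $\Om\subset\R^d$, $d=2,3$, be a bounded Lipschitz polytope, not necessarily
convex. The model problem is
\begin{align}
  \label{prob}
  -\nabla\cdot(a\nabla u)=f\ \text{ in }\Om,\qquad u=u_D\ \text{ on }\partial\Om,
\end{align}
where $0<\ua\le a(x)\le\oa$ with constants $\ua$ and $\oa$. The data $f$ and $u_D$
affect only the right-hand side of the discrete system and play no further role.

\subsection{Discontinuous Galerkin discretization}

Let $\Th$ be a mesh of $\Om$ made of simplices $K$ with diameters $h_K$, and put
$h=\max_K h_K$.

\begin{assumption}
  \label{ass:fine}
  The mesh $\Th$ is shape-regular and quasi-uniform: for a fixed $\theta>0$, every
  $K\in\Th$ contains a ball of radius $\theta h$. Moreover, $a|_K$ has a trace on
  $\partial K$, which obeys the same bounds as $a|_K$.
\end{assumption}

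For $p\ge1$, the discrete space is
$S_h=\{v\in L^2(\Om);\ v|_K\in P^p(K)\ \forall K\in\Th\}$. Let $\Fh$ be the union
of all interior and boundary faces, and let $\nabla_h$ be the elementwise gradient.
On a face shared by $K$ and $K'$, with outer unit normals $\bm n_K$ and
$\bm n_{K'}$, we put $\jump v=v|_K\bm n_K+v|_{K'}\bm n_{K'}$ and
$\aver v=(v|_K+v|_{K'})/2$. On a boundary face, $\jump v=v\bm n_K$ and $\aver v=v$.
The {\it symmetric interior penalty} form is
\begin{align}
  \label{Ah}
  \Ah(u,v)=(a\nabla_hu,\nabla_hv)_\Om
  -(\aver{a\nabla_h u},\jump v)_\Fh-(\aver{a\nabla_h v},\jump u)_\Fh
  +(\sigma\jump u,\jump v)_\Fh .
\end{align}
On a face $\gamma$, the penalty is $\sigma=C_Wa_\gamma p^2/h_\gamma$, where
$a_\gamma$ and $h_\gamma$ are the maxima of the traces of $a$ and of the diameters
over the adjacent elements. We use the length scale and the diffusion-independent norm
\begin{align}
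  \label{norm}
  \eta:=h/p^2,\qquad
  \dg v^2:=\|\nabla_hv\|_\Om^2+\eta^{-1}\|\jump v\|_\Fh^2 .
\end{align}
As in \cite{DH}, the form is required to be coercive.

\begin{assumption}
  \label{ass:coer}
  The constant $C_W$ is so large that, for some $c_A>0$ independent of $h$ and $p$,
  \begin{align}
    \label{coer}
    c_A\,\ua\,\dg v^2\le\Ah(v,v)=:\en v^2\qquad\forall v\in S_h.
  \end{align}
\end{assumption}

Throughout, $X\lesssim Y$ stands for $X\le CY$ with $C$ depending only on $d$,
$\theta$, $C_W$ and $c_A$. The inverse trace inequality of \cite{WH} states that
\begin{align}
  \label{inv}
  \|v\|_{\partial K}^2\le\frac{(p+1)(p+d)}{d}\,\frac{|\partial K|}{|K|}\,\|v\|_K^2
  \qquad\forall v\in P^p(K).
\end{align}
Since $d|K|/|\partial K|$ is the inradius of $K$, the factor on the right is at most
$8/(\theta\eta)$. Hence
$\|\aver{a\nabla_h v}\|_\Fh\lesssim\oa\,\eta^{-1/2}\|\nabla_hv\|_\Om$ for
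$v\in S_h$. Together with $\sigma\lesssim\oa/\eta$ and the Cauchy--Schwarz
inequality, this gives
\begin{align}
  \label{cont}
  \en v^2\lesssim\oa\,\dg v^2\qquad\forall v\in S_h.
\end{align}

\begin{remark}
  We recall why a large $C_W$ gives \eqref{coer}. Suppose that
  $\sup_Ka\le\lambda\inf_Ka$ for all $K\in\Th$, and that $C_W\ge32\lambda/\theta$.
  Then $\sigma\ge C_Wa_\gamma/\eta$ and \eqref{inv} imply
  $\|\sigma^{-1/2}\aver{a\nabla_h v}\|_\Fh\le\frac12\|a^{1/2}\nabla_hv\|_\Om$, and
  Young's inequality yields \eqref{coer} with $c_A=1/2$. For elementwise constant
  diffusion, $\lambda=1$.
\end{remark}

\section{Domain decomposition method}
\label{sec:DDM}

Let $\Om$ be partitioned into nonoverlapping subdomains $\Om_1,\dots,\Om_N$, and let
$\ThH$ be a coarse mesh of $\Om$. The partitions are nested: each subdomain is a
union of coarse elements $\cK\in\ThH$, and each coarse element is a union of fine
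ones. We put $H=\max_\cK\operatorname{diam}\cK$.

\begin{assumption}
  \label{ass:coarse}
  Every $\cK\in\ThH$ is star-shaped with respect to a ball of radius $\theta H$.
\end{assumption}

After decreasing $\theta$ if necessary, this is the star-shapedness condition of
\cite{DH} for a quasi-uniform coarse mesh. We do not use the covering of $\ThH$ by
simplices that is also assumed there. For $1\le q\le p$, the coarse space and its
length scale are
\begin{align*}
  S_{h,0}=\{v\in L^2(\Om);\ v|_\cK\in P^q(\cK)\ \forall\cK\in\ThH\}\subset S_h,
  \qquad \delta:=H/q .
\end{align*}
Since $h\le H$ and $1\le q\le p$, we have
\begin{align}
  \label{scales}
  \eta\le h,\qquad \eta\le\delta\le H,\qquad
  \frac\delta\eta=\frac Hh\,\frac{p^2}q .
\end{align}

\subsection{Local problems}

For $i=1,\dots,N$, let $S_{h,i}$ consist of the functions of $S_h$ that vanish
outside $\Om_i$. The local and coarse problems are solved exactly. Thus, for
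$i=0,\dots,N$, they define the $\Ah$-orthogonal projections $P_i:S_h\to S_{h,i}$,
\begin{align*}
  \Ah(P_iu,v_i)=\Ah(u,v_i)\qquad\forall v_i\in S_{h,i}.
\end{align*}
The {\it hybrid Schwarz operator} \cite{Mandel,DH}, which represents the product of
the preconditioner and the stiffness matrix, is
\begin{align}
  \label{hyb}
  \Phyb=P_0+(I-P_0)\hat P(I-P_0),\qquad \hat P=\sum\nolimits_{i=1}^NP_i .
\end{align}

We put $\varepsilon_{ij}=1$ if $i=j$ or if $\Om_i$ and $\Om_j$ share a face, and
$\varepsilon_{ij}=0$ otherwise. Let $\rho(\bm\varepsilon)$ be the spectral radius of
the symmetric matrix $\bm\varepsilon=\{\varepsilon_{ij}\}_{i,j=1}^N$. If each
subdomain has at most $N_S$ neighbors, then the diagonal entries and the row sums
give
\begin{align}
  \label{rho}
  1\le\rho(\bm\varepsilon)\le N_S+1 .
\end{align}

\section{Numerical analysis}
\label{sec:anal}

Assumptions~\ref{ass:fine}, \ref{ass:coer} and \ref{ass:coarse} are in force
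throughout this section. For a length $\tau>0$, we write
\begin{align*}
  \|w\|_{\tau,G}^2:=\tau^{-2}\|w\|_G^2+\|\nabla w\|_G^2,
\end{align*}
where the gradient is taken elementwise if $w$ is only piecewise in $H^1$. Traces on
$\partial G$ are taken from inside $G$. The Fourier transform is
$\hat w(\xi)=(2\pi)^{-d/2}\int_{\R^d}w(x)\ee^{-\ii x\cdot\xi}\dd x$.

\subsection{Auxiliary results}

We start with the ordinary trace inequality and its usual proof, see, e.g.,
\cite[Lemma~3.1]{CLM}. By \eqref{scales}, it applies to the fine elements with
$(\ell,\tau)=(h,\eta)$ and to the coarse elements with $(\ell,\tau)=(H,\delta)$.

\begin{lemma}
  \label{lem:trace}
  Let $G$ be a polytope of diameter at most $\ell$ which is star-shaped with respect
  to a ball of radius $\theta\ell$, and let $0<\tau\le\ell$. Then
  $\|w\|_{\partial G}^2\lesssim\tau\|w\|_{\tau,G}^2$ for all $w\in H^1(G)$.
\end{lemma}

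\begin{proof}
  Place the origin at the center of the ball. Then $|x|\le\ell$ in $G$. On
  $\partial G$ we have $(x-y)\cdot\bm n\ge0$ for all $y$ in the ball, so
  $x\cdot\bm n\ge\theta\ell$. Therefore
  \[
    \theta\ell\,\|w\|_{\partial G}^2\le\int_G\nabla\cdot(w^2x)\dd x
    \le d\,\|w\|_G^2+2\ell\,\|w\|_G\|\nabla w\|_G
    \le(d+1)\,\ell\tau\,\|w\|_{\tau,G}^2 .\qedhere
  \]
\end{proof}

Next, we smooth a discrete function at the scale $\eta$ by the classical resolvent
regularization. Convolutions of DG functions were used for a different purpose in
\cite{Izsak}.

\begin{lemma}
  \label{lem:smooth}
  Let $v\in S_h$ be extended by zero to $\R^d$. There exists $z\in H^2(\R^d)$ such
  that
  \begin{align}
    \label{smooth}
    \|\nabla z\|_{\R^d}^2+\eta^{-2}\|v-z\|_{\R^d}^2\lesssim\dg v^2 .
  \end{align}
\end{lemma}

\begin{proof}
  Define $z\in H^2(\R^d)$ by $\hat z=\hat v/(1+\eta^2|\xi|^2)$, so that
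  $z-\eta^2\Delta z=v$. The left-hand side of \eqref{smooth} then equals
  $M^2:=\|\nabla z\|_{\R^d}^2+\eta^2\|\Delta z\|_{\R^d}^2$. We test the equation with
  $-\Delta z$ and apply Green's formula on each $K\in\Th$:
  \begin{align}
    \label{green}
    M^2=-(v,\Delta z)_\Om=(\nabla_hv,\nabla z)_\Om-(\jump v,\nabla z)_\Fh
    \le\dg v\,\big(\|\nabla z\|_\Om^2+\eta\|\nabla z\|_\Fh^2\big)^{1/2}.
  \end{align}
  By Plancherel's identity, the Hessian satisfies
  $\|\nabla^2z\|_{\R^d}=\|\Delta z\|_{\R^d}$. Hence Lemma~\ref{lem:trace}, applied to
  the components of $\nabla z$ on the fine elements, gives
  \[
    \eta\|\nabla z\|_\Fh^2\lesssim\|\nabla z\|_\Om^2+\eta^2\|\nabla^2z\|_\Om^2\le M^2 .
  \]
  Thus \eqref{green} becomes $M^2\lesssim\dg v\,M$.
\end{proof}

The third lemma is an estimate of Jackson type. Such estimates are classical
\cite{BS}. They are usually derived by extension, a trigonometric substitution and
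truncation of a Fourier series, see \cite{CLM} for star-shaped sets. We also truncate
frequencies, but on $\R^d$ a Taylor expansion completes the argument. Averaging over
the center of a Taylor expansion is familiar from \cite{DS}, and the selection of
one good center appears in \cite{Kar}.

\begin{lemma}
  \label{lem:taylor}
  For every $z\in H^1(\R^d)$, there exists $v_0\in S_{h,0}$ such that
  \begin{align}
    \label{jackson}
    \|z-v_0\|_{\delta,\Om}^2\le9\,\theta^{-d}\,\|\nabla z\|_{\R^d}^2 .
  \end{align}
\end{lemma}

\begin{proof}
  Let $g$ be the smooth real function with $\hat g=\hat z$ for
  $|\xi|\le1/(\ee\delta)$ and $\hat g=0$ elsewhere. For $y\in\R^d$ and $s$ in the
  ball $B=\{|s|\le H\}$, we put
  \[
    T_y(s)=\sum_{k=0}^q\frac{(s\cdot\nabla)^kg(y)}{k!},\qquad
    r(y,s)=z(y+s)-T_y(s),\qquad E(y)=\|r(y,\cdot)\|_{\delta,B}^2 .
  \]
  For fixed $s$, the Fourier transforms of $r$ and $\nabla_sr$ with respect to $y$
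  are $m\hat z$ and $(\nabla_sm)\hat z$, where, with $t=s\cdot\xi$,
  \[
    m=\ee^{\ii t}\quad\text{if }|\xi|>\frac1{\ee\delta},\qquad\quad
    m=\ee^{\ii t}-\sum_{k=0}^q\frac{(\ii t)^k}{k!}
    \quad\text{if }|\xi|\le\frac1{\ee\delta}.
  \]
  We claim that $|m|\le\ee\delta|\xi|$ and $|\nabla_sm|\le|\xi|$. In the first case
  this is immediate. In the second, $|t|\le H|\xi|\le q/\ee$, so
  $|t|^q\le(q/\ee)^q\le q!$, and Taylor's formula for $\ee^{\ii t}$ gives
  \[
    |m|\le\frac{|t|^{q+1}}{(q+1)!}\le\frac{|t|}{q+1}\le\delta|\xi|,\qquad
    |\nabla_sm|\le|\xi|\,\frac{|t|^q}{q!}\le|\xi| .
  \]
  Plancherel's identity in $y$ and integration over $s\in B$ now yield
  \begin{align}
    \label{E}
    \int_{\R^d}E(y)\dd y\le(\ee^2+1)\,|B|\,\|\nabla z\|_{\R^d}^2 .
  \end{align}
  In each $\cK\in\ThH$, choose a point $y_\cK$ at which $E$ does not exceed its mean
  value over $\cK$, and set $v_0(x)=T_{y_\cK}(x-y_\cK)$ for $x\in\cK$. Since
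  $\cK\subset y_\cK+B$ and $|\cK|\ge\theta^d|B|$, we have
  \[
    \|z-v_0\|_{\delta,\cK}^2\le E(y_\cK)\le\frac1{\theta^d|B|}\int_\cK E(y)\dd y .
  \]
  We sum over $\cK$ and use \eqref{E} and $\ee^2+1<9$.
\end{proof}

\subsection{Main theoretical results}

We first show that, up to a coarse function, every discrete function splits stably
into local parts. In two-grid theory, an estimate of this kind is called a weak
approximation property, cf.~\cite{FVZ}. It does not involve the energy of the coarse
function.

\begin{lemma}
  \label{lem:split}
  Every $v\in S_h$ can be written as $v=v_0+\sum_{i=1}^Nw_i$, with $v_0\in S_{h,0}$
  and $w_i\in S_{h,i}$, so that
  \begin{align}
    \label{split}
    \sum_{i=1}^N\en{w_i}^2\le C_0^2\,\en v^2,\qquad
    C_0^2=C_\sigma\,\frac\oa\ua\,\frac Hh\,\frac{p^2}q,
  \end{align}
  where $C_\sigma$ depends only on $d$, $\theta$, $C_W$ and $c_A$.
\end{lemma}

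\begin{proof}
  Take $z$ from Lemma~\ref{lem:smooth} and then $v_0$ from Lemma~\ref{lem:taylor}.
  By \eqref{smooth} and \eqref{jackson},
  \[
    \|v-z\|_{\eta,\Om}+\|z-v_0\|_{\delta,\Om}\lesssim\dg v .
  \]
  In particular, $w:=v-v_0=(v-z)+(z-v_0)$ satisfies $\|\nabla_hw\|_\Om\lesssim\dg v$.
  We apply Lemma~\ref{lem:trace} to $v-z$ on the fine elements and to $z-v_0$ on the
  coarse ones:
  \begin{align}
    \label{traces}
    \sum_{\cK\in\ThH}\|w\|_{\partial\cK}^2
    \le2\sum_{K\in\Th}\|v-z\|_{\partial K}^2+2\sum_{\cK\in\ThH}\|z-v_0\|_{\partial\cK}^2
    \lesssim(\eta+\delta)\,\dg v^2 .
  \end{align}
  Let $w_i$ equal $w$ in $\Om_i$ and zero elsewhere. A face inside a coarse element
  lies inside one subdomain, and $v_0$ does not jump across it. On such a face,
  $\sum_i|\jump{w_i}|^2=|\jump v|^2$. Every other face lies on the boundary of the one
  or two adjacent coarse elements. There $\sum_i|\jump{w_i}|^2$ is at most twice the
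  sum of the squared one-sided traces of $w$. Hence, by \eqref{traces} and
  $\eta\le\delta$,
  \begin{align}
    \label{cut}
    \sum_{i=1}^N\dg{w_i}^2
    \le\|\nabla_hw\|_\Om^2+\frac1\eta\|\jump v\|_\Fh^2
    +\frac2\eta\sum_{\cK\in\ThH}\|w\|_{\partial\cK}^2
    \lesssim\frac\delta\eta\,\dg v^2 .
  \end{align}
  It remains to apply \eqref{cont} to each $w_i$ and \eqref{coer} to $v$, and to
  insert the value of $\delta/\eta$ from \eqref{scales}.
\end{proof}

We can now prove \cite[Theorem~4.8]{DH}. This last step is the standard argument of
Schwarz theory, cf.~\cite{Mandel} and \cite[Chapter~2]{TW}.

\begin{theorem}
  \label{thm:hyb}
  Let $\Om$ be a bounded Lipschitz polytope, let $1\le q\le p$, and let
  Assumptions~\ref{ass:fine}, \ref{ass:coer} and \ref{ass:coarse} hold. Then the
  hybrid operator \eqref{hyb} satisfies
  \begin{align}
    \label{SB}
    \max\{1,C_0^2\}^{-1}\Ah(u,u)\le\Ah(\Phyb u,u)
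    \le\max\{1,\rho(\bm\varepsilon)\}\,\Ah(u,u)\qquad\forall u\in S_h,
  \end{align}
  with $C_0^2$ from \eqref{split} and $\rho(\bm\varepsilon)\le N_S+1$.
\end{theorem}

\begin{proof}
  Put $v=(I-P_0)u$ and $Q=\Ah(\hat Pv,v)=\sum_{i=1}^N\en{P_iv}^2$. Since $P_0$ is an
  $\Ah$-orthogonal projection,
  \[
    \Ah(\Phyb u,u)=\en{P_0u}^2+Q,\qquad \Ah(u,u)=\en{P_0u}^2+\en v^2 .
  \]
  It therefore suffices to show that
  $C_0^{-2}\en v^2\le Q\le\rho(\bm\varepsilon)\en v^2$.

  For the lower bound, we split $v$ by Lemma~\ref{lem:split}. As $\Ah(v,v_0)=0$,
  \[
    \en v^2=\sum_{i=1}^N\Ah(v,w_i)=\sum_{i=1}^N\Ah(P_iv,w_i)\le Q^{1/2}\,C_0\en v .
  \]
  For the upper bound, \eqref{Ah} shows that $\Ah(P_iv,P_jv)=0$ whenever
  $\varepsilon_{ij}=0$. Thus
  \[
    Q^2\le\en v^2\,\en{\hat Pv}^2
    \le\en v^2\sum_{i,j=1}^N\varepsilon_{ij}\en{P_iv}\en{P_jv}
    \le\en v^2\,\rho(\bm\varepsilon)\,Q .\qedhere
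  \]
\end{proof}

\begin{corollary}
  Under the assumptions of Theorem~\ref{thm:hyb}, the ratio of the extreme
  eigenvalues of $\Phyb$ satisfies
  \begin{align*}
    \kappa(\Phyb)\lesssim\frac\oa\ua\,\frac Hh\,\frac{p^2}q\,(N_S+1).
  \end{align*}
\end{corollary}

\begin{proof}
  The operator $\Phyb$ is self-adjoint with respect to $\Ah$. Combine \eqref{SB} and
  \eqref{rho}, and note that $(\oa/\ua)(\delta/\eta)\ge1$.
\end{proof}

\begin{remark}
  The full stable decomposition \cite[Lemma~4.7]{DH}, on which the bound for the
  additive preconditioner rests, follows as well. At most two of the $w_i$ jump
  across any face, so $\dg w^2\le2\sum_i\dg{w_i}^2$. Hence \eqref{cont}, \eqref{cut}
  and \eqref{coer} give
  $\en{v_0}^2\le2\en v^2+2\en w^2\lesssim(\oa/\ua)(\delta/\eta)\en v^2$.
\end{remark}

\section{Conclusion}
\label{sec:concl}

We derived the spectral bound of \cite{DH} from the ordinary trace inequality, one
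integration by parts and a Taylor expansion. The factor $(H/h)(p^2/q)$ appears as
the ratio of two lengths: the resolution $H/q$ of the coarse space and the length
$h/p^2$ set by the penalty. Since the auxiliary function lives on $\R^d$, neither the
domain nor the coarse elements have to be convex.

The proof uses quasi-uniformity and uniform degrees, because each of the two lengths
is the same throughout the domain. It also uses the Dirichlet condition, because the
boundary penalty controls the jump created by the extension by zero. The theorem of
\cite{DH} has the same restrictions. Graded meshes, mixed boundary conditions and
bounds in terms of the local contrast of the diffusion are not treated here.

\end{document}
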